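# Relative Confidence Weights for Structured Dueling Bandits without Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits on large or continuous arm sets with arbitrary intransitive preferences. The only assumption is that each column of the preference matrix lies in a known function class. We give a horizonless algorithm that converts upper confidence bounds for the ordinary stochastic bandit on this class into dueling regret bounds. Confidence bounds that give ordinary regret $\sqrt{\Gamma T}$ give dueling regret $\tilde O(\sqrt{\Gamma T\ln K})$ on $K$ arms. The same algorithm has regret $\tilde O(\Gamma\ln K/\Delta)$ if there is a Condorcet winner with gap $\Delta$. We deduce a comparison theorem between dueling and ordinary bandits for every finite class, the optimal rate $\tilde O(d\sqrt T)$ for logistic bilinear preferences, and regret bounds for kernel models and preference-based reinforcement learning.

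## 1 Introduction

This paper introduces Relative Confidence Weights (RCW), an algorithm for dueling bandit problems in which the arms are too many to try one at a time and the preferences may contain cycles.

Our starting point is the Relative Upper Confidence Bound (RUCB) algorithm of Zoghi et al. (2013). It rests on the observation that, once a champion is fixed, choosing its opponent is an ordinary stochastic bandit problem. RUCB needs neither transitivity nor a horizon, but it treats the arms as unrelated. Its authors asked for a version for continuous arm sets, without convexity, modeled on the corresponding extensions of UCB.

We answer the general form of that question. UCB has been extended to linear, kernel and general function classes. *Does each of these extensions have a relative version with the same rate, even when preferences do not come from a utility?*

The two standard approaches do not give this. Learning the whole preference matrix costs the complexity of a class of functions of *pairs* of arms. Letting two adversarial bandit algorithms play each other costs the *adversarial* complexity of the class, which can exceed every fixed polynomial in its stochastic complexity.

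RCW draws a champion from exponential weights and keeps it for a random, heavy-tailed number of duels. During that time it computes ordinary upper confidence bounds relative to the champion. It then charges each arm for how far its bounds have fallen. A champion lasts only logarithmically many duels on average. Yet the charge has the bias of a long experiment, and its second moment is the sum of squared confidence widths, which is the quantity that UCB analyses control.

Our contributions are:

- A horizonless algorithm that inherits the stochastic UCB rate of the column class, up to $\sqrt{\ln K}$ and logarithms of $T$. It also adapts to the gap of a Condorcet winner when there is one (Theorem 3).
- A comparison theorem that does not refer to optimism. If any method achieves regret $\sqrt{DT}$ for ordinary bandits on a finite class $\mathcal F$, for all known arm prices and arm subsets, then RCW has dueling regret $\tilde O(\sqrt{DT\ln|\mathcal F|\ln K})$ (Theorem 6).
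- Regret bounds for intransitive logistic and kernel preferences on continuous arm sets, and for preferences over policies (Theorems 8 and 9).
- A matching lower bound, and proofs that reductions to adversarial bandits or to unpriced stochastic bandits cannot give these results (Proposition 10).

## 2 Problem Setting

Let $\mathcal X$ be a set of $K\ge2$ arms. Infinite sets are treated in Section 5.3. At time $t$ the learner picks two arms $x_t,y_t$, possibly equal, and sees the winner of an independent duel. Arm $x$ beats arm $y$ with probability $p(x,y)=1-p(y,x)$.

Put $\Delta(x,y)=p(x,y)-\frac12$. For a distribution $\mu$, write $\Delta(x,\mu)=\sum_y\mu(y)\Delta(x,y)$ and $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$. The regret against an arm $z$ is

$$R_T(z)=\sum_{t=1}^T\frac{\Delta(z,x_t)+\Delta(z,y_t)}2 .$$

Both arms of every duel are charged, so there is no free exploration.

A *Condorcet winner* is an arm $x^\star$ with $\Delta_{\min}:=\min_{x\ne x^\star}\Delta(x^\star,x)>0$. If one exists, $R_T(x^\star)$ is the regret studied by Zoghi et al. We do not assume that one exists. In general we bound $\max_z\mathbb E R_T(z)$, which also bounds the expected regret against a von Neumann winner (Dudík et al., 2015).

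Our structural assumption is that a known class $\mathcal F\subseteq[0,1]^{\mathcal X}$ contains every column:

$$p(\cdot,y)\in\mathcal F\qquad\text{for all }y\in\mathcal X .$$

The class need not be convex, and no relation between columns is assumed beyond antisymmetry. Dueling against a fixed $y$ is an *ordinary bandit* with mean function $f=p(\cdot,y)$: pulling $x$ returns a Bernoulli variable of mean $f(x)$.

We work in the horizonless setting, where the learner is not told $T$. We write $H_n=\sum_{i\le n}1/i$, with $H_0=0$, and $\Lambda=\ln(eK)$. The notation $\tilde O$ hides constants and powers of $\ln T$.

## 3 Related Work

**Unstructured arms.** The RUCB bound of Zoghi et al. (2013) is logarithmic in time and sums over pairs of arms. Komiyama et al. (2015) obtained the optimal asymptotic constant. Saha and Gaillard (2022) obtained $O(\sum_{x\neq x^\star}\ln T/\Delta(x^\star,x))$ together with $O(\sqrt{KT})$. We do not improve these bounds for unstructured arms.

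**Utility models.** Most work on structured arms assumes that $p(x,y)$ is a function of a utility difference. This includes the kernel results of Pásztor et al. (2024) and Kayal et al. (2025). For general utility classes under the Bradley–Terry model, Ben Yahmed et al. (2026) match the eluder-dimension rates known for rewards. Such models exclude cycles.

**Classes of pairs.** General preferences have been handled through a model of the whole matrix (Chen et al., 2022; Saha and Krishnamurthy, 2022; Nan et al., 2026). The bounds then depend on the complexity of that model. The logistic bilinear model in dimension $d$ has order $d^2$ parameters, so optimism over pairs gives $\tilde O(d^2\sqrt T)$. Lee et al. (2026) obtain a $d^2\sqrt T$ rate for this model under a coverage assumption. Their setting has contexts and a different regret, so it is not directly comparable with ours.

**Self-play.** Sparring (Ailon et al., 2014; Dudík et al., 2015; Saha and Gaillard, 2022) reduces dueling bandits to adversarial bandits. Wang, Liu and Jin (2023) similarly reduce reinforcement learning from final-state preferences to adversarial MDPs. This works well for convex classes such as linear functions. In general, however, adversarial regret is governed by the convex hull of the class (Foster et al., 2022).

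**Techniques.** The closest method is that of Wang, Liu, Bai and Jin (2023) for equilibria of Markov games; see also Zhan et al. (2022). It freezes sampled opponents, evaluates all policies optimistically, and updates exponential weights, giving a polynomial sample complexity. Evaluating every opponent to accuracy $\varepsilon$ costs order $\varepsilon^{-2}$ samples for each of $\varepsilon^{-2}$ updates. That schedule corresponds to regret $T^{3/4}$.

We replace the full evaluation by random truncation of a telescoping sum, a device due to McLeish (2011) and Rhee and Glynn (2015). Our learning rate is adapted from Ito et al. (2022). The gap-dependent bound uses a self-bounding argument, as in Zimmert and Seldin (2021).

## 4 Method

We first state what RCW needs from the ordinary bandit.

**Definition 1.** Let $\Gamma:\mathbb N\to[1,\infty)$ be nondecreasing. A *confidence rule of width $\Gamma$* takes a distribution $\mu$ on $\mathcal X$ and an integer $M\ge1$. It pulls arms $x_1,\dots,x_M$ in an ordinary bandit. After $n$ pulls it outputs a function $U_n$, with $1=U_0\ge U_1\ge\dots\ge U_M\ge0$ pointwise. For every mean function $f\in\mathcal F$:

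- **(C1)** each $x_n$ has law $\mu$;
- **(C2)** $\mathbb P(U_M(z)<f(z))\le M^{-2}$ for each fixed arm $z$;
- **(C3)** $\sum_{n=0}^{M-1}\mathbb E\langle\mu,(U_n-f)_+^2\rangle\le\Gamma(M)$.

Pulls may also reveal side information. In that case the conditions are required for every admissible problem and champion.

The usual UCB analysis bounds $\sum_n(U_n-f)^2(x_{n+1})$ by $\Gamma(M)$ along any sequence of arms, and concludes that the regret is about $\sqrt{M\Gamma(M)}$. Drawing the arms independently from $\mu$ and taking running minima turns such an analysis into a confidence rule. Condition (C2) asks for less than usual, since it concerns one arm at a time.

Put

$$W_s=H_{2s}^3\,\Gamma(2s).$$

> **Algorithm 1: Relative Confidence Weights**
>
> **Input:** a confidence rule of width $\Gamma$. Set $L_0\equiv0$, $\beta_0=0$ and $A_0=\Lambda$.
>
> For stages $s=1,2,\dots$:
>
> 1. Set $\beta_s=\beta_{s-1}+\sqrt{W_s/A_{s-1}}$ and $\mu_s(x)\propto\exp(-L_{s-1}(x)/\beta_s)$.
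> 2. Let $h_s$ be the Shannon entropy of $\mu_s$, and set $A_s=A_{s-1}+h_s$.
> 3. Draw a champion $c_s\sim\mu_s$. Independently draw $N_s\in\{1,\dots,s\}$ with $\mathbb P(N_s\ge n)=1/n$.
> 4. Start the rule afresh with $(\mu,M)=(\mu_s,s)$. Answer each pull of an arm $x$ by dueling $x$ against $c_s$. Stop after $N_s$ duels.
> 5. Set $\ell_s(x)=\sum_{n=0}^{N_s-1}\big(U_n(x)-U_{N_s}(x)\big)$ for $x\ne c_s$, and $\ell_s(c_s)=\frac12$.
> 6. Set $L_s=L_{s-1}+H_s\ell_s$.

Each stage has three parts.

(1) RCW samples a champion (Lines 1–3). The stage lasts $H_s$ duels on average.

(2) It computes upper confidence bounds relative to the champion (Line 4). The challengers have the same law as the champion, so they incur the same expected regret. The rule is not told $N_s$.

(3) It charges each arm the total amount by which its earlier bounds exceeded its last one (Lines 5–6). The charge can be large, but it is nonnegative, so only its second moment matters.

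As in RUCB, the value $\frac12$ of an arm against itself is inserted rather than estimated. This makes the bias vanish as $\mu_s$ concentrates.

## 5 Theoretical Results

We first bound the moments of the charges in Lemma 2 and deduce the main result, Theorem 3. We then apply it to three families of problems and examine its limits.

### 5.1 The regret of RCW

Let $\mathbb E_s$ denote expectation given everything before stage $s$.

**Lemma 2.** For every stage $s$ and arm $z$,

$$\mathbb E_s\ell_s(z)\le\tfrac12-\Delta(z,\mu_s)+s^{-2},\qquad
\mathbb E_s\langle\mu_s,\ell_s\rangle\ge\tfrac12-\sqrt{\frac{h_s\Gamma(s)}s},\qquad
\mathbb E_s\langle\mu_s,\ell_s^2\rangle\le3\Gamma(s).$$

*Proof.* Imagine that the rule is run for all $s$ pulls. The algorithm sees the first $N_s$ of them, and $N_s$ is independent of the run.

Condition on the champion and the full run. Fix $x\ne c_s$, and put $u_n=U_n(x)$ and $d_n=u_{n-1}-u_n$. Then $\ell_s(x)=\sum_{n\le s}nd_n\mathbf 1\{N_s\ge n\}$. Averaging over $N_s$ gives

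$$\mathbb E\,\ell_s(x)=1-u_s,\qquad
\mathbb E\,\ell_s(x)^2=\sum_{m,n\le s}\min(m,n)\,d_md_n=\sum_{n=0}^{s-1}(u_n-u_s)^2. \tag{1}$$

Let $f=p(\cdot,c_s)$, and note that $\ell_s(c_s)=1-f(c_s)$. The first claim follows from (1) and (C2).

For the second claim, let $x\sim\mu_s$ be independent of the stage. Antisymmetry gives $\mathbb E_sf(x)=\frac12$. By (1),

$$\mathbb E_s\langle\mu_s,\ell_s\rangle\ge\tfrac12-\mathbb E_s\big[(U_s-f)_+(x)\,\mathbf 1\{x\ne c_s\}\big].$$

Monotonicity and (C3) give $\mathbb E_s(U_s-f)_+^2(x)\le\Gamma(s)/s$. The event $x\neq c_s$ has conditional probability $\sum_y\mu_s(y)(1-\mu_s(y))\le h_s$. Now apply the Cauchy–Schwarz inequality.

For the third claim, use

$$(U_n-U_s)^2\le(U_n-f)_+^2+\mathbf 1\{U_s<f\}.$$

With (1), (C2) and (C3), this gives $\mathbb E_s\langle\mu_s,\ell_s^2\rangle\le\Gamma(s)+\frac1s+\frac14\le3\Gamma(s)$. ∎

**Theorem 3.** Run RCW with a confidence rule of width $\Gamma$. For every preference matrix with columns in $\mathcal F$, every $T$ and every arm $z$,

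$$\mathbb E R_T(z)\le12\sqrt{W_T\,T\ln(eK)}. \tag{2}$$

If there is a Condorcet winner, then also

$$\mathbb E R_T(x^\star)\le\frac{70\,W_T\ln(eKT)}{\Delta_{\min}}. \tag{3}$$

More generally, for $0<\varepsilon\le\frac12$, let $K_\varepsilon$ count the arms $x$ with $\Delta(x^\star,x)<\varepsilon$. Then

$$\mathbb E R_T(x^\star)\le\frac{70\,W_T\ln(eKT)}{\varepsilon}+8\sqrt{W_T\,T\ln K_\varepsilon}. \tag{4}$$

*Proof.* **Step 1: exponential weights.** Let

$$\Phi(\beta,L)=\min_\mu\big\{\langle\mu,L\rangle-\beta\,\mathrm{Ent}(\mu)\big\}.$$

For $\beta>0$ this equals $-\beta\ln\sum_xe^{-L(x)/\beta}$, and the minimizer for $(\beta_s,L_{s-1})$ is $\mu_s$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\Phi(\beta_s,L_s)-\Phi(\beta_s,L_{s-1})\ge H_s\langle\mu_s,\ell_s\rangle-\frac{H_s^2\langle\mu_s,\ell_s^2\rangle}{2\beta_s}.$$

Substituting $\mu_s$ into the minimum that defines $\Phi(\beta_{s-1},L_{s-1})$ gives

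$$\Phi(\beta_{s-1},L_{s-1})\le\Phi(\beta_s,L_{s-1})+(\beta_s-\beta_{s-1})h_s .$$

Define

$$\xi_s=H_s\big(\ell_s(z)-\langle\mu_s,\ell_s\rangle+\Delta(z,\mu_s)\big)+\frac{H_s^2\langle\mu_s,\ell_s^2\rangle}{2\beta_s}.$$

Sum the two inequalities over $s\le S$, using $\Phi(\beta_0,L_0)=0$ and $\Phi(\beta_S,L_S)\le L_S(z)$. For every $S$,

$$\sum_{s\le S}\big(H_s\Delta(z,\mu_s)-\xi_s\big)\le\sum_{s\le S}(\beta_s-\beta_{s-1})h_s\le2\sqrt{W_SA_S}. \tag{5}$$

The last step uses $A_{s-1}\ge h_1+\dots+h_s$ and $\sum_{s\le S} h_s/\sqrt{h_1+\dots+h_s}\le2\sqrt{A_S}$.

**Step 2: the error terms.** By Lemma 2,

$$\mathbb E_s\xi_s\le e_s:=\frac{H_s}{s^2}+H_s\sqrt{\frac{h_s\Gamma(s)}s}+\frac{3H_s^2\Gamma(s)}{2\beta_s}.$$

We sum each term over $s\le S$. The first sum is below $3\le2\sqrt{W_SA_S}$. By Cauchy–Schwarz, the second is at most $H_S\sqrt{\Gamma(S)H_SA_S}\le\sqrt{W_SA_S}$.

For the third, the increments of $\beta$ with indices from $\lceil s/2\rceil$ to $s$ show that

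$$\beta_s\ge\frac s2\sqrt{\frac{H_s^3\Gamma(s)}{A_S}} .$$

The third term is therefore at most $3\sqrt{H_s\Gamma(s)A_S}/s$, and its sum is at most $3\sqrt{W_SA_S}$. Adding these bounds to (5), on every run and for every $S$,

$$\sum_{s\le S}\big(H_s\Delta(z,\mu_s)-\xi_s+e_s\big)\le8\sqrt{W_SA_S}. \tag{6}$$

**Step 3: from stages to time steps.** Let $\tau_s$ be the number of duels before stage $s$, and put

$$w_s=\min\{1,\;H_{(T-\tau_s)_+}/H_s\}.$$

Each $w_s$ is determined before stage $s$. The sequence is nonincreasing, with $w_1=1$ and $w_s=0$ for $s>T$.

For $n\le s$, the $n$th duel of stage $s$ takes place with probability $1/n$, independently of its arms. By (C1), both arms have law $\mu_s$. The duel counts towards $R_T$ when $n\le T-\tau_s$. Hence

$$\mathbb E R_T(z)=\mathbb E\sum_{s\le T}w_sH_s\Delta(z,\mu_s). \tag{7}$$

Multiply (6) by $w_S-w_{S+1}$ and sum over $S\le T$. These coefficients are nonnegative and add up to one. Take expectations, using $\mathbb E[w_s(\xi_s-e_s)]\le0$ and the concavity of the square root. This gives

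$$\mathbb E R_T(z)\le8\sqrt{W_T\Big(\Lambda+\mathbb E\sum_{s\le T}w_sh_s\Big)}. \tag{8}$$

Since $h_s\le\Lambda$, we obtain (2).

**Step 4: a Condorcet winner.** Let $R=\mathbb E R_T(x^\star)$, and let $q_s$ be the mass that $\mu_s$ gives to arms with $\Delta(x^\star,x)\ge\varepsilon$. Since $\Delta(x^\star,\cdot)\ge0$, equation (7) gives $R\ge\varepsilon\,\mathbb E\sum_sw_sq_s$. The chain rule for entropy gives

$$h_s\le\ln K_\varepsilon+q_s\ln\frac{eK}{q_s}\le\ln K_\varepsilon+q_s\ln(eKT)+\frac1T .$$

Substituting in (8),

$$R^2\le64W_T\Big(\Lambda+1+T\ln K_\varepsilon+\frac{R\ln(eKT)}\varepsilon\Big).$$

An inequality $R^2\le a+bR$ with $a,b\ge0$ implies $R\le\sqrt a+b$. Also $8\sqrt{W_T(\Lambda+1)}\le6W_T\Lambda/\varepsilon$. This proves (4), and $\varepsilon=\Delta_{\min}$ gives (3). ∎

**Remark 4.** The regret $R_t(x^\star)$ is nonnegative and nondecreasing. Let $b(T)$ be the right side of (2) or (3), and apply Markov's inequality at the times $2^j$, $j\ge1$. With probability at least $1-\delta$, simultaneously for all $t$, we get $R_t(x^\star)\le2\log_2^2(2t)\,b(2t)/\delta$.

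### 5.2 Comparison with ordinary bandits

In this subsection $2\le|\mathcal F|<\infty$. A *priced bandit* on $\mathcal F$ has a known set $\mathcal Y\subseteq\mathcal X$ of available arms, known prices $\pi:\mathcal Y\to[0,1]$, and a known horizon $T$. Pulling $x$ returns $f(x)$ plus standard Gaussian noise, for an unknown $f\in\mathcal F$. Regret is measured in the net reward $f-\pi$.

Let $D\ge1$ be nondecreasing. We say that $\mathcal F$ has *ordinary complexity* $D$ if, for each $(\mathcal Y,\pi,T)$, some algorithm has expected regret at most $\sqrt{D(T)T}$ for every $f\in\mathcal F$.

We connect this to confidence rules through a version of the star number (Hanneke and Yang, 2015; Foster et al., 2021). An *$m$-star at scale $\eta>0$* consists of functions $f,g_1,\dots,g_m\in\mathcal F$ and arms $x_1,\dots,x_m$ such that, for every $i$,

$$\eta<(g_i-f)(x_i)\le2\eta,\qquad\sum_{j\ne i}(g_i-f)^2(x_j)\le\eta^2/4 .$$

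Its arms are necessarily distinct, and $\eta<1$. Let $\mathfrak s(M)$ be the largest size of a star with $m\le M\eta^2$, or zero if there is none.

**Lemma 5.** The class $\mathcal F$ has a confidence rule of width

$$\Gamma(M)=3+384\,(\mathfrak s(M)+1)\ln(e|\mathcal F|M^2)\,\lceil\log_4M\rceil\,H_M .$$

*Proof.* See Appendix A.2. ∎

**Theorem 6.** If $\mathcal F$ has ordinary complexity $D$, then RCW with the rule of Lemma 5 satisfies

$$\max_z\mathbb E R_T(z)=\tilde O\Big(\sqrt{D(2T)\,T\ln|\mathcal F|\ln K}\Big).$$

With a Condorcet winner, it also satisfies

$$\mathbb E R_T(x^\star)=\tilde O\Big(\frac{D(2T)\ln|\mathcal F|\ln K}{\Delta_{\min}}\Big).$$

Both bounds remain true with $D(2T)$ replaced by $1+\dim_E(\mathcal F,(8T)^{-1/2})$, where $\dim_E$ is the eluder dimension of Russo and Van Roy (2013).

*Proof.* By Theorem 3 and Lemma 5, it suffices to bound $\mathfrak s(M)$. Take an $m$-star with $1\le m\le M\eta^2$.

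Each $x_i$ is $(\eta/2)$-independent of its predecessors, as witnessed by the pair $(g_i,f)$. Since $\eta\ge M^{-1/2}$, we have $m\le\dim_E(\mathcal F,(4M)^{-1/2})$.

It remains to show $m\le4608\,D(M)$, and we may assume $m\ge144$. Put $a_{ij}=(g_i-f)^2(x_j)$. The off-diagonal entries sum to at most $m\eta^2/4$. So there are $k\ge m/2$ indices $j$ with $\sum_{i\ne j}a_{ij}\le\eta^2/2$. Keep only these indices. Make their arms available, with prices $\pi=f$, and set

$$T=\lfloor k/(72\eta^2)\rfloor,\qquad\text{so that}\qquad k/(144\eta^2)\le T\le M .$$

Fix any algorithm. Let $P_0$ and $P_i$ be the laws of its run under $f$ and $g_i$. Each retained $j$ has $\sum_ia_{ij}\le9\eta^2/2$, so

$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{9T\eta^2}{4k}\le\frac1{32}.$$

By Pinsker's inequality, the average total variation distance is at most $\frac18$. Hence, for some $i$, the expected fraction of pulls spent on $x_i$ under $P_i$ is at most $\frac1k+\frac18\le\frac12$.

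Under $g_i$, every other available arm has net reward at least $\eta/2$ below that of $x_i$. The regret is therefore at least $T\eta/4$. It follows that $D(M)\ge D(T)\ge T\eta^2/16\ge m/4608$. ∎

### 5.3 Logistic, kernel and continuous models

Let $\sigma(u)=1/(1+e^{-u})$, and let $\phi$ map the arms into the unit ball of a Hilbert space. Consider

$$\mathcal F_B=\{\sigma(\langle\phi(\cdot),\theta\rangle):\|\theta\|\le B\}.$$

Each champion may have its own parameter $\theta$. This covers the logistic bilinear model $p(x,y)=\sigma(\phi(x)^\top\Theta\,\phi(y))$, where $\Theta$ is skew-symmetric with operator norm at most $B$.

Let $\gamma_M$ be the supremum of $\frac12\ln\det(I+G)$ over Gram matrices $G$ of $M$ feature vectors, with repetitions allowed. This is the information gain of single arms. In dimension $d$, we have $\gamma_M\le\frac d2\ln(1+M/d)$.

**Lemma 7.** Let $r=\lceil(1+e^B)\ln(eM)\rceil$ and $\rho=B+1+H_r\sqrt{6\ln(eM)}$. Then $\mathcal F_B$ has a confidence rule of width $\Gamma(M)=r(1+2\rho^2\gamma_M)$.

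*Proof.* See Appendix A.3. ∎

**Theorem 8.** Treat $B$ as a constant, and suppose that the columns lie in $\mathcal F_B$.

(a) On $K$ arms, RCW has expected regret $\tilde O(\sqrt{(1+\gamma_{2T})T\ln K})$ against every arm. Against a Condorcet winner it also has expected regret $\tilde O((1+\gamma_{2T})\ln K/\Delta_{\min})$.

(b) On any arm set with features in $\mathbb R^d$, a horizonless algorithm has $\sup_z\mathbb E R_T(z)=\tilde O(d\sqrt T)$.

(c) On a cube of fixed dimension with a fixed Hölder continuous feature map, a horizonless algorithm has $\sup_z\mathbb E R_T(z)=\tilde O(\sqrt{(1+\gamma_{2T})T})$.

*Proof.* Part (a) combines Theorem 3 and Lemma 7.

For the other parts, use epochs of lengths $n=1,2,4,\dots$. In an epoch of length $n$, run RCW on a set of arms whose features form a $1/n$-net of $\phi(\mathcal X)$. Replacing $z$ by its nearest net point changes the regret of the epoch by at most $B/4$. The net needs at most $(1+2n)^d$ points in (b), and polynomially many in (c). Sum the bound from (a) over the epochs. ∎

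### 5.4 Preferences over policies

Let the arms be $K$ Markov policies in an unknown finite MDP with $J$ steps and a fixed initial state. A duel runs two policies independently and reveals their trajectories. The winner is drawn according to an arbitrary antisymmetric preference between the two final state–action pairs.

Let $\mathcal Q_1,\dots,\mathcal Q_J$ be classes of $[0,1]$-valued functions of a state–action pair, each of size at most $Q$, and let $\mathcal Q_{J+1}=\{0\}$. Fix a champion $y$, a policy $x$ and $g\in\mathcal Q_{j+1}$. On a challenger's trajectory, define the *target* at step $j$ as follows:

- for $j<J$, it is $g$ at the next state, averaged over the action of $x$;
- for $j=J$, it is the indicator that the challenger wins.

Let $\mathcal T_j^{x,y}g$ be the conditional mean of the target given the state–action pair at step $j$. We assume completeness: $\mathcal T_j^{x,y}\mathcal Q_{j+1}\subseteq\mathcal Q_j$ for all $j,x,y$.

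A *residual* for $(j,y)$ is a function $g_j-\mathcal T_j^{x,y}g_{j+1}$ with $g_j\in\mathcal Q_j$, $g_{j+1}\in\mathcal Q_{j+1}$ and $x\in\mathcal X$. Write $\mathbb E_x\psi$ for the mean of $\psi$ at step $j$ under policy $x$. Let $d(\varepsilon)\ge1$ be a known nonincreasing bound on the length of any sequence of policies $x_i$ and residuals $\psi_i$, for a common $(j,y)$, such that for some $\varepsilon'\ge\varepsilon$ and all $i$,

$$|\mathbb E_{x_i}\psi_i|>\varepsilon',\qquad\sum_{l<i}(\mathbb E_{x_l}\psi_i)^2\le\varepsilon'^2 .$$

This is the Bellman eluder dimension of Jin et al. (2021), in its form for policy evaluation. It concerns only the single-agent problem against a fixed champion.

**Theorem 9.** In this setting, with $d=d((2T)^{-1/2})$, RCW achieves

$$\max_z\mathbb E R_T(z)=\tilde O\Big(J\sqrt{d\,T\ln(JKQ)\ln K}\Big).$$

Against a Condorcet winner, its expected regret is also $\tilde O(J^2d\ln(JKQ)\ln K/\Delta_{\min})$.

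*Proof.* Apply Theorem 3 to the confidence rule of Appendix A.4. ∎

### 5.5 Lower bounds

**Proposition 10.**

(a) For $T\ge d^2$, there is a family of logistic bilinear problems with Condorcet winners, $2^d$ arms, $B=1$ and features in $\mathbb R^{d+1}$, on which every algorithm has worst-case expected regret at least $d\sqrt T/20$.

(b) Fix $k\ge1$ and let $d>k$. There are $K=\binom dk$ arms with features in $\mathbb R^d$ such that the adversarial bandit with mean functions in $\mathcal F_1$ has minimax regret $\Omega(\sqrt{KT})$ for all $T\ge C_kK$. Here $C_k$ depends only on $k$.

(c) For each $b\ge2$, there is a class whose ordinary bandit, with all arms available and no prices, has regret $O(b\ln(bT))$. Yet dueling problems with columns in this class and a Condorcet winner force expected regret $T/8$ for all $T\le2^b/4$.

Part (a) shows that (2) and Theorem 8(b) are tight up to logarithms. On the arms of part (b), RCW has regret $\tilde O(\sqrt{kdT\ln d})$, while any adversarial guarantee is at least of order $d^{k/2}\sqrt T$. Part (c) shows that the hypothesis of Theorem 6 cannot be weakened to the plain ordinary bandit.

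*Proof.* (a) Let $\mathcal X=\{\pm1\}^d$ and $\alpha=1/(2\sqrt T)$. For $v\in\mathcal X$, put $p_v(x,y)=\sigma(\alpha\langle v,x-y\rangle)$. With $\phi(x)=(x/\sqrt d,1)/\sqrt2$, this is a bilinear model with $\|\Theta\|=2\alpha d\le1$.

The Condorcet winner is $v$. Since $\sigma(u)-\frac12\ge u/5$ on $[0,1]$, the gap $\Delta(v,x)$ is at least $2\alpha/5$ times the Hamming distance from $v$ to $x$.

Flipping one coordinate of $v$ changes each logit by at most $4\alpha$. The resulting KL divergence is at most $(4\alpha)^2/8$ per duel, and at most $\frac12$ in total. So the two runs are within total variation distance $\frac12$. For uniform $v$, each coordinate of each played arm is then wrong with probability at least $\frac14$. The expected regret is at least $\alpha dT/10=d\sqrt T/20$.

(b) Let the arms be the $k$-subsets of $\{1,\dots,d\}$, with $\phi(x)=\mathbf 1_x/\sqrt k$. Put $\psi=\sigma-\frac12$. All odd Taylor coefficients of $\psi$ are nonzero. By the Vandermonde determinant, the functions $a\mapsto\psi(ai/k)$, for $1\le i\le k$, are linearly independent on $[0,1]$. Hence the vectors $(\psi(ai/k))_{i=1}^k$, for $a\in[0,1]$, span $\mathbb R^k$.

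Write the last basis vector as a linear combination of these vectors. Absorb the signs using the oddness of $\psi$, and normalize the coefficients. This gives a random $a\in[-1,1]$ and a constant $\epsilon_k>0$ with

$$\mathbb E\,\psi(ai/k)=\epsilon_k\mathbf 1\{i=k\}\qquad(0\le i\le k).$$

Mixing with $a=0$ replaces $\epsilon_k$ by any smaller $\epsilon>0$.

The adversary picks a hidden arm $v$ and uses $\theta_t=a_t\phi(v)$ with independent copies $a_t$. The learner then faces Bernoulli arms with means $\frac12+\epsilon\mathbf 1\{x=v\}$. For $\epsilon=\frac14\sqrt{K/T}$ and $T\ge K$, this family forces regret $\Omega(\sqrt{KT})$ (Auer et al., 2002, Theorem 5.1 and its proof). This value of $\epsilon$ is allowed once $T\ge K/(16\epsilon_k^2)$.

(c) Take three special arms, $b$ index arms, and one arm for each string in $\{0,1\}^b$. For a hidden string $v$, define the matrix as follows.

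- Arm $v$ beats index arm $j$ with probability $1$ if $v_j=1$. It wins all its other duels against different arms with probability $\frac34$.
- The special arms beat one another cyclically with probability $1$. They beat every nonspecial arm except $v$ with probability $1$.
- All other pairs are tied.

Let $\mathcal F$ consist of all columns of all these matrices. Its values are multiples of $\frac14$. So $O(b\ln(bT))$ pulls determine the values at the special and index arms, with error probability at most $1/T$. If a special arm has value $1$, it is optimal. Otherwise the column is that of $v$, and the index arms spell out its best arm, which is $v$.

In the dueling problem, outcomes do not depend on $v$ until $v$ is played. At most $2^b/2$ arms are played in $T\le2^b/4$ duels. So a uniform $v$ is missed with probability at least $\frac12$, and in that case the regret is at least $T/4$. ∎

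## 6 Conclusions

RCW shows that the regret of a dueling bandit is controlled by the stochastic problem of playing against one fixed opponent. Neither a utility nor a model of the whole matrix is needed. This gives the continuous, non-convex extension sought by Zoghi et al., and extends it to general function classes and to policies.

Some limitations remain. The bounds are in expectation, and the time-uniform form in Remark 4 pays a factor $1/\delta$. Without a Condorcet winner, we control $\max_z\mathbb E R_T(z)$ but not $\mathbb E\max_zR_T(z)$. The algorithm stores a weight for each arm, so it is not computationally efficient on high-dimensional nets. Finally, the constants in Theorem 8 are exponential in $B$.

## Appendix

This appendix constructs the three confidence rules used in Section 5.

### A.1 A least-squares inequality

We use the following standard estimate. Let $(v_i,o_i)$ be adapted to a filtration $(\mathcal G_i)$, with $o_i\in[0,1]$ and $\mathbb E[o_i\mid\mathcal G_{i-1},v_i]=f(v_i)$. Let $f$ and $g$ be fixed $[0,1]$-valued functions. With probability at least $1-e^{-\lambda}$, for all $n$,

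$$\sum_{i\le n}\big[(g(v_i)-o_i)^2-(f(v_i)-o_i)^2\big]\ge\frac13\sum_{i\le n}\mathbb E\big[(g-f)^2(v_i)\mid\mathcal G_{i-1}\big]-\lambda. \tag{9}$$

To prove it, put $u=(g-f)(v_i)$. The $i$th term on the left is $Y_i=u^2-2u(o_i-f(v_i))$. Hoeffding's lemma gives

$$\mathbb E[e^{-Y_i}\mid\mathcal G_{i-1},v_i]\le e^{-u^2/2}\le1-u^2/3 .$$

Thus $\exp\sum_{i\le n}\big(\frac13\mathbb E[(g-f)^2(v_i)\mid\mathcal G_{i-1}]-Y_i\big)$ is a nonnegative supermartingale. Ville's inequality gives (9).

### A.2 Proof of Lemma 5

Draw the arms independently from $\mu$, and put $\lambda=\ln(e|\mathcal F|M^2)$. Let $\mathcal F_n$ consist of the functions whose total squared error on the first $n$ pulls is within $\lambda$ of the minimum. Set

$$U_n(x)=\min\Big\{U_{n-1}(x),\ \max_{g\in\mathcal F_n}g(x)\Big\}.$$

With probability at least $1-M^{-2}$, inequality (9) holds for all $g\in\mathcal F$. On this event $f\in\mathcal F_n$ for every $n$, which proves (C2). On the same event, every $g\in\mathcal F_n$ has $\langle\mu,(g-f)^2\rangle\le6\lambda/n$.

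Fix $1\le n<M$ and put $\varepsilon^2=6\lambda/n$. Define

$$\bar u(x)=\max\{(g-f)(x):g\in\mathcal F,\ \langle\mu,(g-f)^2\rangle\le\varepsilon^2\},$$

and let $g_x$ attain this maximum. On the event above, $U_n-f\le\bar u$.

For $\eta>0$, let $E=\{x:\eta<\bar u(x)\le2\eta\}$ and $q=\mu(E)$. We claim that

$$q\eta^2\le16(\mathfrak s(M)+1)\varepsilon^2. \tag{10}$$

Let $m=\lfloor q\eta^2/(16\varepsilon^2)\rfloor$. There is nothing to prove if $m=0$. Otherwise draw $v_1,\dots,v_{2m}$ independently from $\mu$ conditioned on $E$. For each $i$,

$$\mathbb E\sum_{j\ne i}(g_{v_i}-f)^2(v_j)\le\frac{2m\varepsilon^2}q\le\frac{\eta^2}8 .$$

So each of these sums is at most $\eta^2/4$ with probability at least $\frac12$. Some outcome has $m$ indices with this property, and they form an $m$-star at scale $\eta$. Since $m\le n\eta^2/(96\lambda)\le M\eta^2$, we have $m\le\mathfrak s(M)$. This proves (10).

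Sum (10) over $\eta=2^{-j}$ for $1\le j\le\lceil\log_4M\rceil$. The remaining arms have $\bar u^2\le1/M$, so

$$\langle\mu,\bar u^2\rangle\le\frac1M+\frac{384(\mathfrak s(M)+1)\lambda\lceil\log_4M\rceil}n .$$

Now sum over $n$. The term $n=0$ and the failure event each add at most one. This proves (C3). ∎

### A.3 Proof of Lemma 7

We turn wins and losses into nearly unbiased observations of the logit, by a truncated form of inverse binomial sampling (DeGroot, 1959). We then use a fixed-design confidence bound, as in Valko et al. (2013).

Write $g=\langle\phi(\cdot),\theta\rangle$ and $f=\sigma(g)$. Draw $v_1,v_2,\dots$ independently from $\mu$, and pull each of them $r$ times in a row. This satisfies (C1).

If the $i$th group opens with a run of exactly $a\ge1$ wins, put $Z_i=H_a$. If it opens with a run of exactly $a\ge1$ losses, put $Z_i=-H_a$. Then $|Z_i|\le H_r$, and

$$\bar Z_i:=\mathbb E[Z_i\mid v_i]=\sum_{a=1}^r\frac{f(v_i)^a-(1-f(v_i))^a}a .$$

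The corresponding infinite series equals $g(v_i)$. With $p_0=\sigma(-B)$, we have $p_0r\ge\ln(eM)$, so

$$|\bar Z_i-g(v_i)|\le\frac{(1-p_0)^r}{p_0r}\le\frac1M .$$

After $j$ complete groups, define

$$V_j=I+\sum_{i\le j}\phi(v_i)\phi(v_i)^\top,\qquad
\alpha_i(x)=\phi(x)^\top V_j^{-1}\phi(v_i),\qquad
\kappa_j(x)^2=\phi(x)^\top V_j^{-1}\phi(x),$$

and let $\hat g_j=\sum_{i\le j}\alpha_iZ_i$. Set $U_n=1$ for $n<r$. For $n\ge r$, set

$$U_n=\min_{1\le j\le\lfloor n/r\rfloor}\sigma(\hat g_j+\rho\kappa_j).$$

At any fixed arm, $\sum_i\alpha_i^2\le\kappa_j^2$ and

$$\hat g_j-g=\sum_i\alpha_i(Z_i-\bar Z_i)+\sum_i\alpha_i(\bar Z_i-g(v_i))-\phi^\top V_j^{-1}\theta .$$

The last two terms together have absolute value at most $(1+B)\kappa_j$.

Given the $v_i$, the first term is a sum of independent centered variables, with variance at most $H_r^2\kappa_j^2$. By Hoeffding's inequality, it is below $-H_r\kappa_j\sqrt{6\ln(eM)}$ with probability at most $M^{-3}$. A union bound over $j\le M$ proves (C2).

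The same decomposition shows that $\hat g_j-g+\rho\kappa_j$ has conditional second moment at most $5\rho^2\kappa_j^2$. Since $\sigma$ is $\frac14$-Lipschitz, for $j=\lfloor n/r\rfloor\ge1$,

$$\mathbb E\langle\mu,(U_n-f)_+^2\rangle\le\tfrac5{16}\rho^2\,\mathbb E\,\kappa_j(v_{j+1})^2 .$$

Finally, $u\le2\ln(1+u)$ on $[0,1]$, so

$$\sum_{j<M}\kappa_j(v_{j+1})^2\le2\ln\det V_M\le4\gamma_M .$$

Each $j$ corresponds to at most $r$ values of $n$, and the terms with $n<r$ contribute at most $r$. This proves (C3). ∎

### A.4 The confidence rule for Theorem 9

The construction follows the optimistic evaluation methods of Jin et al. (2021) and Wang, Liu, Bai and Jin (2023).

Fix the champion $y$. Draw $x_1,x_2,\dots$ independently from $\mu$, and put $\lambda=\ln(eJKQ^2M^2)$. After $n$ duels, call a tuple $(g_1,\dots,g_J)\in\prod_j\mathcal Q_j$ *plausible for $x$* if the following holds for every $j$: on the $n$ challenger trajectories, the squared error of $g_j$ against the targets defined by $(x,g_{j+1})$ is within $\lambda$ of the minimum over $\mathcal Q_j$. Such tuples exist, as one sees by choosing minimizers backwards.

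The *value* of a tuple is $g_1$ at the initial state, averaged over the action of $x$. Let $U_n(x)$ be the minimum of $U_{n-1}(x)$ and the largest value of a plausible tuple.

Apply (9) to every $(j,x,g_j,g_{j+1})$, with $x_i$ included in $\mathcal G_{i-1}$. With probability at least $1-M^{-2}$, two things hold for all $n$ and $x$.

First, the true action-value functions of $x$ are plausible. They lie in the classes by completeness. This gives (C2).

Second, by completeness and Jensen's inequality, each residual $\psi$ of a plausible tuple satisfies

$$\sum_{i\le n}(\mathbb E_{x_i}\psi)^2\le6\lambda. \tag{11}$$

For $2\le n\le M$, let $\psi_{n,j}$ be the residuals of the best tuple for $x_n$ after $n-1$ duels. Put $a_{n,j}=\mathbb E_{x_n}\psi_{n,j}$. Telescoping along a trajectory of $x_n$ gives

$$U_{n-1}(x_n)-p(x_n,y)\le\sum_{j\le J}a_{n,j}.$$

Fix $j$ and $\varepsilon\ge M^{-1/2}$, and write $d=d(M^{-1/2})$. Process the indices $n$ with $|a_{n,j}|>\varepsilon$ in order, placing them in $\lfloor6\lambda/\varepsilon^2\rfloor+1$ bins. Put $n$ in a bin whose current members $i$ satisfy $\sum_i(\mathbb E_{x_i}\psi_{n,j})^2\le\varepsilon^2$. Such a bin exists by (11). By the definition of $d$, each bin receives at most $d$ indices. Therefore

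$$\sum_na_{n,j}^2=\int_0^12\varepsilon\,\#\{n:|a_{n,j}|>\varepsilon\}\,d\varepsilon\le1+d(6\lambda\ln M+1).$$

Since $x_n$ is independent of $U_{n-1}$, the sum in (C3) equals $\mathbb E\sum_{n\le M}(U_{n-1}(x_n)-p(x_n,y))_+^2$. Apply Cauchy–Schwarz over $j$, and add one each for the first pull and the failure event. Then (C3) holds with

$$\Gamma(M)=2+J^2\big(1+d(6\lambda\ln M+1)\big).$$

∎
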